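# Coupling the Turning Arcs: Lower Bounds and a Twisted-Cubic Construction for Sums of Gegenbauer Waves on the $d$-Sphere, $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turning arcs algorithm approximates an isotropic Gaussian random field on $\mathbb S^d$ by a sum of $L$ independent Gegenbauer waves. This paper studies, for fixed $d\ge3$, what can be gained by giving the waves an arbitrary joint distribution while keeping the covariance exact. For the worst covariance, the gain is at most logarithmic: the best rate of convergence to marginal normality is $L^{-1/(d-1)}$ up to logarithmic factors, and independent waves attain it. For a covariance of a single degree $n$, the gain is polynomial. Ignoring logarithms, turning arcs needs at least $n^{d-1}$ waves to bring the maximum of the field down to its Gaussian order, whereas $n^{(d-1)/2}$ waves with poles on twisted cubics suffice. No coupling succeeds with fewer than $n^{\max\{1,(d-4)/2\}}$ waves. The exponent of the construction is therefore optimal on $\mathbb S^3$, and within $3/2$ of optimal in every higher dimension.

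**Keywords:** Zonal harmonics · Dependent poles · Berry–Esseen inequality · Gaussian beams · Twisted cubic

## 1 Introduction

Gaussian random fields on spheres are often simulated by adding many simple random functions. In the turning arcs algorithm of Alegría et al. (2020), each function is a Gegenbauer polynomial of random degree, centered at a uniformly distributed pole. The sum has exactly the prescribed covariance. Its marginal distribution approaches normality at the rate $L^{-1/2}$ when the waves have a finite third moment. Those authors leave the rate undetermined for slowly decaying Schoenberg sequences in dimension $d\ge4$, and they observe striations that worsen as $d$ increases.

In Euclidean turning bands, a usual remedy for striations is to replace independent directions by well-distributed ones (Lantuéjoul, 2002; Emery and Lantuéjoul, 2006). On the sphere one could also correlate the weights, let nearby waves cancel, or change the profile of the waves. We allow all of these at once and obtain three results for $d\ge3$.

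1. There is a continuous, very rough covariance for which every sum of $L$ zonal waves has marginal Kolmogorov error at least $cL^{-1/(d-1)}(\log L)^{-2}$. Turning arcs attains this rate, up to logarithms, for every covariance.
2. For a single degree $n$, waves with poles on randomly rotated twisted cubics have error $O(n^{(d-1)/2}/L)$. The number of waves that gives realistic maxima falls to about the square root of what turning arcs requires.
3. Every combination $F$ of $L$ Gegenbauer waves of degree $n$ satisfies $\|F\|_4^4\ge c\,n^{(d-4)/2}(L\log n)^{-1}\|F\|_2^4$. Together with a bound on $\|F\|_\infty$, this shows that the square-root saving is nearly the largest possible.

Earlier quantitative limit theorems for such sums use independent or Poisson poles (Alegría et al., 2020; Bourguin et al., 2024). Greco and Marinucci (2026) show that an exactly Gaussian field of one degree on $\mathbb S^2$ cannot be a sparse sum of waves. Han (2026) obtains large $L^p$ norms for particular combinations of zonal harmonics with a well-conditioned Gram matrix. Venturi et al. (2022) relate the spreading of a harmonic to its approximation by ridge functions as $d$ grows. Our lower bounds assume nothing about the separation of the poles or the size of the weights. Spherical harmonics with small maxima were constructed by Ryll and Wojtaszczyk (1983), Bourgain (1985) and Han (2022). From this line of work we take the idea of superposing beams along separated great circles. The new point is that few zonal waves can generate many such beams.

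Section 2 fixes the notation and Section 3 states the results. Sections 4 and 5 give examples and practical comments, and Section 6 concludes. The proofs are in the Appendices.

## 2 Background

### 2.1 Spherical Harmonics

Throughout, $d\ge3$ and $\lambda=(d-1)/2$. The letters $c,C$ denote positive constants that depend only on $d$. Norms and inner products refer to the uniform probability $U$ on $\mathbb S^d$, and $B(\omega,t)$ is the cap with center $\omega$ and geodesic radius $t$.

Let $\mathcal H_n$ be the space of spherical harmonics of degree $n$, with dimension $D\asymp n^{d-1}$. The Gegenbauer polynomial $G_n=G_n^\lambda$ satisfies
$$\int h(x)\,G_n(\omega^\top x)\,U(dx)=\frac{\lambda}{n+\lambda}\,h(\omega),\qquad h\in\mathcal H_n.\tag{2.1}$$
Let $Y_n$ be the positive multiple of $G_n$ for which $x\mapsto Y_n(\omega^\top x)$ has unit $L^2$ norm. Its maximum modulus is $Y_n(1)=\sqrt D$.

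We use three classical estimates. First (Szegő, 1975, formula 7.33.6),
$$|Y_n(\cos\theta)|\le C(\sin\theta)^{-\lambda},\qquad 0<\theta<\pi.\tag{2.2}$$
Second, by Bernstein's inequality, a polynomial $f$ of degree $n\ge1$ satisfies $|f|\ge\|f\|_\infty/2$ on a cap of radius $1/(2n)$. Hence
$$\|f\|_\infty\le2\,(Cn^d)^{1/p}\,\|f\|_p,\qquad p\ge1.\tag{2.3}$$
Third, there are operators $V_n$ with $\|V_nf\|_\infty\le C\|f\|_\infty$ that multiply each $\mathcal H_k$ by a number in $[0,1]$, equal to $1$ for $k\le n$ and to $0$ for $k\ge2n$ (Dai and Xu, 2013, Theorem 2.6.3).

### 2.2 Sums of Zonal Waves

All fields are real and centered, with unit variance. By Schoenberg's theorem, a continuous isotropic covariance has the form
$$K=\sum_{n\ge0}b_nK_n,\qquad K_n(\vartheta)=\frac{G_n(\cos\vartheta)}{G_n(1)},\qquad b_n\ge0,\quad\sum_nb_n=1.$$
The turning arcs algorithm returns $L^{-1/2}$ times the sum of $L$ independent copies of
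$$\varepsilon\,\sqrt{b_\kappa/a_\kappa}\;Y_\kappa(\omega^\top x).\tag{2.4}$$
Here $\varepsilon,\omega,\kappa$ are independent, $\varepsilon$ is centered with unit variance, $\omega$ is uniform, and $\mathbb P(\kappa=n)=a_n$, with $a_n>0$ whenever $b_n>0$.

More generally, an *$L$-wave field* is a jointly measurable random field $Z$ whose realizations almost surely have the form
$$Z(x)=\sum_{\ell=1}^Lf_\ell(\omega_\ell^\top x),\qquad\omega_\ell\in\mathbb S^d,$$
with every term in $L^2(U)$. The profiles $f_\ell$ and the poles $\omega_\ell$ may have any joint distribution. By the Funk–Hecke formula, the projection of such a realization onto $\mathcal H_n$ has the form
$$F(x)=\sum_{\ell=1}^L\xi_\ell\,G_n(\omega_\ell^\top x),\qquad\xi_\ell\in\mathbb R.\tag{2.5}$$

We measure the error by the marginal Kolmogorov distance
$$\Delta(Z)=\sup_{x\in\mathbb S^d}\ \sup_{z\in\mathbb R}\big|\mathbb P(Z(x)\le z)-\Phi(z)\big|,$$
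where $\Phi$ is the standard normal distribution function. We also consider $\mathbb EZ(x)^4$ and $\mathbb E\|Z\|_\infty^2$. For the Gaussian field with covariance $K_n$, the first equals $3$, and the second is $O(\log n)$ by (2.3).

## 3 Coupled Gegenbauer Waves

### 3.1 The Worst-Case Rate of Convergence

A wave of high degree has a fraction of order $t$ of its squared norm within distance $t$ of its pole, although that cap has measure of order $t^d$. Cancellation between waves cannot remove this concentration.

**Proposition 1.** *There are constants $n_0,C_0$, depending only on $d$, with the following property. Let $F$ be as in (2.5), with $n\ge n_0$, and let $C_0\sqrt{L/n}\,\log n\le t\le1$. Then*
$$\int_EF^2\,dU\ge c\,t\,\|F\|_2^2,\qquad\text{where }E=\bigcup_{\ell=1}^LB(\omega_\ell,80t).$$

The proof is in Appendix A. The set $E$ carries a disproportionate share of the norm when $Lt^d\ll t$, which explains the exponent in the next result, proved in Appendix B.

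**Proposition 2.** *Let $L\ge2$.*

*(1) For every $K$, the turning arcs field with $a_n=b_n$ and Rademacher $\varepsilon$ satisfies $\Delta(Z)\le CL^{-1/(d-1)}$ if $d\ge4$, and $\Delta(Z)\le CL^{-1/2}\log L$ if $d=3$.*

*(2) Let $n_j=2^{2^j}$ and $K^*=\sum_{j\ge1}K_{n_j}/(j(j+1))$. Every $L$-wave field with covariance $K^*$ satisfies*
$$\Delta(Z)\ge c\,L^{-1/(d-1)}(\log L)^{-2}.$$

In particular, for $d\ge4$, no method that adds $L$ zonal waves and reproduces the covariance can achieve the rate $L^{-1/2}$ for all covariances.

### 3.2 Poles on Twisted Cubics

For the covariance $K_n$, every turning arcs field satisfies
$$\mathbb EZ(x)^4\ge c\,n^{d-2}/L,\qquad\mathbb E\|Z\|_\infty^2\ge c\,n^{d-1}/L.\tag{3.1}$$
The first bound holds because $\|Y_n\|_4^4\ge cD^2n^{-d}$ by (2.3). The second follows by conditioning on one wave and applying Jensen's inequality.

(Inequality (2.3) also gives $\|G_n\|_3^3\ge cn^{2d-6}$. For $d=8$ and $d\ge10$, this contradicts the third-moment estimate in Appendix C of Alegría et al. (2020), which we do not use.)

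To improve on (3.1), consider the twisted cubic
$$\omega(\zeta)=2^{-1/2}(\cos\zeta,\ \sin\zeta,\ \cos3\zeta,\ \sin3\zeta,\ 0,\dots,0)^\top.$$
A *bundle* of degree $n$ is the field
$$W(x)=\sum_{k=0}^{3n}\xi_k\,G_n(\omega(\varphi_k)^\top x),\qquad\varphi_k=\frac{\pi k}{3n+1},$$
where $(\xi_k)$ is the centered Gaussian vector with the covariance given in (C.4). Take independent bundles $W_i$ and independent uniform rotations $R_i$, and put
$$Z(x)=M^{-1/2}\sum_{i=1}^MW_i(R_ix).\tag{3.2}$$

**Proposition 3.** *(1) Let $n\ge2$, $L\ge3n+1$ and $M=\lfloor L/(3n+1)\rfloor$. Then (3.2) is an isotropic $L$-wave field with covariance $K_n$, and*
$$\Delta(Z)+|\mathbb EZ(x)^4-3|\le C\,\frac{n^{(d-1)/2}}L,\qquad\mathbb E\|Z\|_\infty^2\le C\log n\,\Big(1+\frac{n^{(d-1)/2}\log n}L\Big).$$

*(2) Suppose that $A=\sum_nb_n(n+1)^{(d-1)/4}$ is finite. For every $M\ge1$, a sum of $M$ rescaled bundles of random degrees has covariance $K$ and satisfies $\Delta(Z)\le CA^2/\bar L$, where $\bar L<\infty$ is its expected number of waves.*

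Appendix C gives the proof. By interpolation, the $3n+1$ real poles generate the waves whose poles are complex points of the cubic. Each of these concentrates near a great circle, and these circles sweep out a three-dimensional region.

### 3.3 Lower Bounds for a Single Degree

**Proposition 4.** *Let $n\ge2$ and $L\ge1$. Every function (2.5) satisfies*
$$\|F\|_4^4\ge\frac{c\,n^{(d-4)/2}}{L\log n}\,\|F\|_2^4\tag{3.3}$$
*and*
$$\|F\|_\infty^2\ge\frac{c\,n}{L\log^3n}\,\|F\|_2^2.\tag{3.4}$$
*Consequently, every $L$-wave field with covariance $K_n$ satisfies*
$$\sup_x\mathbb EZ(x)^4\ge\frac{c\,n^{(d-4)/2}}{L\log n},\qquad\mathbb E\|Z\|_\infty^2\ge\frac{c\,n^{\max\{1,(d-4)/2\}}}{L\log^3n}.$$

The proof is in Appendix D. The table collects the resulting orders of $L$ for the covariance $K_n$.

| Requirement | Necessary for turning arcs | Sufficient with bundles | Necessary for any coupling |
|---|---|---|---|
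| $\sup_x\mathbb EZ(x)^4=O(1)$ | $n^{d-2}$ | $n^{(d-1)/2}$ | $n^{(d-4)/2}/\log n$ |
| $\mathbb E\Vert Z\Vert_\infty^2=O(\log n)$ | $n^{d-1}/\log n$ | $n^{(d-1)/2}\log n$ | $n^{\max\{1,(d-4)/2\}}/\log^4n$ |

## 4 Examples

### 4.1 Example 1: A single degree on $\mathbb S^3$

To obtain maxima of Gaussian order, turning arcs needs at least $cn^2/\log n$ waves. This is almost the number $(n+1)^2$ that spans $\mathcal H_n$ and so permits exact simulation. With coupling, the optimal number has order between $n/\log^4n$ and $n\log n$.

### 4.2 Example 2: Fields on $\mathbb S^{256}$

This is the largest sphere in the experiments of Alegría et al. (2020). The worst-case rate is $L^{-1/255}$ up to logarithms, with or without coupling. For realistic maxima at degree $n\to\infty$, the optimal exponent of $n$ lies between $126$ and $127.5$. Turning arcs requires an exponent of at least $255$.

### 4.3 Example 3: Power-law Schoenberg sequences

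Let $b_n\asymp n^{-1-\alpha}$. By the Cauchy–Schwarz inequality, the fourth moment of (2.4) is at least $(\sum_nb_n\|Y_n\|_4^2)^2$. It is therefore infinite for every choice of $(a_n)$ when $\alpha\le(d-2)/2$. Bundles give the rate $1/\bar L$ as soon as $\alpha>(d-1)/4$.

## 5 Practical aspects

Our results count waves and make no claim about running time. The weights $\xi_k$ in a bundle are very large and nearly cancel, so an implementation should work directly with the complex poles of Appendix C. Such cancellation is also the reason why a lower bound must allow unbounded weights.

The covariance $K^*$ is rough and has a sparse spectrum. Proposition 2 limits what can be guaranteed for all covariances. It does not exclude faster rates for particular models, as Example 3 shows.

## 6 Conclusions

On $\mathbb S^d$ with $d\ge3$, independent Gegenbauer waves have the optimal worst-case exponent of marginal convergence among all sums of zonal waves. At a single degree they are far from optimal, and twisted cubics reduce the number of waves needed for realistic maxima to about its square root. We have determined the optimal exponent for this second problem only on $\mathbb S^3$. For $d\ge4$ a gap of at most $3/2$ remains, and we conjecture that $(d-1)/2$ is the true value.

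## Appendices

### A Proof of Proposition 1

In this appendix $\mathcal H_n$ is complexified, $n$ is large in terms of $d$, and $\|F\|_2=1$.

For an orthonormal pair $\gamma=(e_1,e_2)$, put $w_1(x)=e_1^\top x+ie_2^\top x$ and define the Gaussian beam $\beta_\gamma=w_1^n/\|w_1^n\|_2$. Let $\rho_\gamma(\omega)\in[0,1]$ be the Euclidean distance from $\omega$ to the plane spanned by $\gamma$. If $d\gamma$ is the uniform probability on pairs, Schur's lemma shows that
$$\mu(d\gamma)=D\,|\langle F,\beta_\gamma\rangle|^2\,d\gamma$$
is a probability measure. Describing a harmonic by a measure on great circles is standard; see Jakobson and Zelditch (1999). Put $t_n=C_0n^{-1/2}\log n$, with $C_0\ge1$ sufficiently large.

**Lemma A.1.** *The set of $\gamma$ with $\sum_\ell\rho_\gamma(\omega_\ell)^{-2}>t_n^{-2}$ has $\mu$-measure at least $1/2$.*

*Proof.* It suffices to show that $|\langle F,\beta_\gamma\rangle|^2\le1/(2D)$ for $\gamma$ outside this set. Fix such a $\gamma$ and note that $L\le t_n^{-2}$. We approximate $\beta_\gamma$ by a harmonic that vanishes at all the poles, which is a quantitative form of the classical apolarity argument.

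Choose an orthonormal pair $(e_3,e_4)$ uniformly in the orthogonal complement of $\gamma$, and put $w_2(x)=e_3^\top x+ie_4^\top x$. Then $|w_2(\omega_\ell)|^2=\rho_\gamma(\omega_\ell)^2X_\ell$, where $X_\ell=1$ if $d=3$ and $X_\ell\sim\mathrm{Beta}(1,(d-3)/2)$ otherwise. In both cases $\mathbb P(X_\ell\le s)\le d\cdot s$. So all the $X_\ell$ exceed $1/(4dL)$ with probability at least $3/4$, and $\mathbb E\min(X_\ell^{-1},4dL)\le C\log n$. By Markov's inequality, some choice of $(e_3,e_4)$ makes the numbers $\eta_\ell=w_1(\omega_\ell)/w_2(\omega_\ell)$ satisfy
$$y:=\sum_\ell|\eta_\ell|^2\le C\,t_n^{-2}\log n.$$

Let $m=\lceil\log4D\rceil$. For large $C_0$ we have $mL\le n$ and $y\le n/(\mathrm e^2m)$. The polynomial
$$h=w_1^{n-mL}\prod_{\ell=1}^L\big(w_1^m-\eta_\ell^mw_2^m\big)$$
is holomorphic in $(w_1,w_2)$, so it belongs to $\mathcal H_n$. It vanishes at every pole, so $\langle F,h\rangle=0$ by (2.1).

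The monomials $w_1^{n-k}w_2^k$ are orthogonal, with squared norms $\|w_1^n\|_2^2/\binom nk$. Since $m\ge2$, the elementary symmetric polynomials $\sigma_j$ satisfy
$$|\sigma_j(\eta_1^m,\dots,\eta_L^m)|^2\le\sigma_j(|\eta_1|^2,\dots,|\eta_L|^2)^m\le(y^j/j!)^m\le(\mathrm ey/j)^{mj}.$$
Using $\binom n{mj}\ge(n/(mj))^{mj}$, we obtain
$$|\langle F,\beta_\gamma\rangle|^2\le\frac{\|h-w_1^n\|_2^2}{\|w_1^n\|_2^2}\le\sum_{j=1}^L\Big(\frac{\mathrm emy}n\Big)^{mj}\le2\mathrm e^{-m}\le\frac1{2D}.\qquad\square$$

**Lemma A.2.** *For every $\omega\in\mathbb S^d$ and $t_n\le t\le2$,*
$$\mu\{\gamma:\rho_\gamma(\omega)\le t\}\le\frac Ct\int_{B(\omega,40t)}F^2\,dU+n^{-3}.$$

*Proof.* Since $F^2$ is even, the claim is trivial if $40t\ge\pi/2$. Assume that $40t<\pi/2$.

Under the rotations fixing $\omega$, the space $\mathcal H_n$ splits into irreducible subspaces $\mathcal H_{n,q}$, $0\le q\le n$. The elements of $\mathcal H_{n,q}$ are the products of $\sin^q\theta\,G_{n-q}^{\lambda+q}(\cos\theta)$ with a harmonic of degree $q$ on $\mathbb S^{d-1}$, where $\theta$ is the distance to $\omega$. Let $P$ be the projection onto the sum of the $\mathcal H_{n,q}$ with $q\le2nt$.

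*Step 1: beams passing near $\omega$ lie almost in the range of $P$.* Suppose that $\rho_\gamma(\omega)\le t$. For an orthonormal pair $(g_1,g_2)$ orthogonal to $\omega$, let $J$ be the self-adjoint generator of the rotations in its plane.

Identify $\mathcal H_n$ with the traceless symmetric tensors. By irreducibility this is an isometry up to a constant, and $\beta_\gamma$ corresponds to $z^{\otimes n}$, where $z=(e_1+ie_2)/\sqrt2$. The spectral measure of $J$ at $\beta_\gamma$ is thus the law of a sum of $n$ independent variables with values in $\{-1,0,1\}$ and mean $\pm\det(g_i^\top e_j)$. The plane of $\gamma$ contains a unit vector within distance $t$ of $\mathbb R\omega$, so this determinant has modulus at most $t$. Hoeffding's inequality gives
$$\langle\mathbf 1_{\{J>2nt\}}\beta_\gamma,\beta_\gamma\rangle\le\mathrm e^{-nt^2/2}.$$

Average the projection $\mathbf 1_{\{J>2nt\}}$ over $(g_1,g_2)$. By Schur's lemma, the average is a nonnegative scalar on each $\mathcal H_{n,q}$. For $q>2nt$ this scalar is at least $1/D$, because $q$ is an eigenvalue of $J$ on $\mathcal H_{n,q}$. Hence $\|(I-P)\beta_\gamma\|_2^2\le D\mathrm e^{-nt^2/2}$. Splitting $F=PF+(I-P)F$ yields
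$$\mu\{\rho_\gamma(\omega)\le t\}\le2\|PF\|_2^2+2D^2\mathrm e^{-nt^2/2}\le2\|PF\|_2^2+n^{-3}.$$

*Step 2: the range of $P$ has mass in the cap.* The spaces $\mathcal H_{n,q}$ remain orthogonal on caps centered at $\omega$. Put $s=10t$. It suffices to prove, for $q\le2nt$ and $u(\theta)=\sin^{\lambda+q}\theta\,G_{n-q}^{\lambda+q}(\cos\theta)$, that
$$\int_0^{\pi/2}u^2\le\frac Cs\int_0^{4s}u^2.\tag{A.1}$$
By formula 4.7.11 of Szegő (1975), $u''+Qu=0$, where
$$Q(\theta)=(n+\lambda)^2-\frac{(q+\lambda)(q+\lambda-1)}{\sin^2\theta}.$$
On $[s,\pi/2]$ we have $\sin\theta\ge6t$, and $q+\lambda\le3nt$. So $Q$ is nondecreasing there, with $n^2/2\le Q\le Cn^2$. Sonin's function $u^2+u'^2/Q$ has derivative $-u'^2Q'/Q^2\le0$. Therefore
$$\int_{3s}^{\pi/2}u^2\le\frac Cs\int_{2s}^{3s}\big(u^2+n^{-2}u'^2\big).$$
Let $\chi$ be the piecewise linear cutoff equal to $1$ on $[2s,3s]$ and to $0$ outside $[s,4s]$. Multiplying the differential equation by $\chi^2u$ and integrating by parts gives
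$$\int\chi^2u'^2\le C(n^2+s^{-2})\int_s^{4s}u^2.$$
Since $s\ge1/n$, (A.1) follows. $\square$

**Proof of Proposition 1.** The hypothesis reads $\sqrt L\,t_n\le t\le1$, which implies $L\le n$. Every $\gamma$ in the set of Lemma A.1 has $\rho_\gamma(\omega_\ell)\le t$ for some $\ell$. Let $\Omega$ be a maximal $t$-separated subset of the poles. Since $\rho_\gamma$ is $1$-Lipschitz, $\rho_\gamma(\omega)\le2t$ for some $\omega\in\Omega$. Lemma A.2 gives
$$\frac12\le\frac Ct\sum_{\omega\in\Omega}\int_{B(\omega,80t)}F^2\,dU+Ln^{-3}.$$
Each point lies in at most $C$ of these caps, and the result follows. $\square$

### B Proof of Proposition 2

**Part (1).** For a normalized sum of $L$ independent copies of a centered variable $X$ with unit variance, the Kolmogorov distance to $\Phi$ is at most $C\,\mathbb E\{X^2\min(1,|X|/\sqrt L)\}$ (Feller, 1968). Here $X=\varepsilon Y_\kappa(\cos\theta)$, and $\theta$ has density proportional to $\sin^{2\lambda}\theta$. By (2.2),
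$$\Delta(Z)\le C\int_0^{\pi/2}\min\big(1,\theta^{-\lambda}L^{-1/2}\big)\,d\theta,$$
which gives both bounds.

**Part (2).** Adding zero waves if necessary, we may assume that $L$ is large. Let $j$ be the first index with $n_j\ge L^3$. Put $n=n_j$ and $b=1/(j(j+1))$, so that $b\ge c(\log\log L)^{-2}$.

Almost surely, $Z$ has no component outside the degrees $n_i$. Its projection onto $\mathcal H_n$ is therefore $F=VZ$, where $V=V_{n_j}-V_{n_{j-1}}$. This function has the form (2.5), and $\mathbb E\|F\|_2^2=b$.

Let $T=2\sqrt{\log L}$. Write $Z=Z'+Z''$, where $Z'=\max(-T,\min(Z,T))$. Comparing with the normal tail, we get
$$\mathbb EZ''(x)^2\le1-\int_0^T2s\,\mathbb P(|Z(x)|>s)\,ds\le2\mathrm e^{-T^2/2}+2T^2\Delta(Z).\tag{B.1}$$

Define $t$ by $t^{d-1}=c_1b/(LT^2)$, with $c_1$ a small constant. Then $cL^{-1/2}/\log L\le t\le1$, whereas $\sqrt{L/n}\,\log n\le CL^{-1}\log L$. So Proposition 1 applies to almost every realization. The operator $V$ is bounded on $L^\infty$ and is a contraction on $L^2$, and $U(E)\le CLt^d$. Hence
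$$c\,t\,\|F\|_2^2\le\int_EF^2\,dU\le CLt^dT^2+2\|Z''\|_2^2.$$
Take expectations of the two outer terms and use (B.1). For small $c_1$, the term $CLt^dT^2$ is absorbed on the left, leaving
$$c\,t\,b\le L^{-2}+T^2\Delta(Z).$$
The term $L^{-2}$ is negligible, so
$$\Delta(Z)\ge c\,L^{-1/(d-1)}\,(b/\log L)^{d/(d-1)}.$$
Since $d/(d-1)\le3/2$, this proves the claim. $\square$

### C Proof of Proposition 3

**Complex poles.** The function $\zeta\mapsto G_n(\omega(\zeta)^\top x)$ is a trigonometric polynomial with frequencies in $\{-3n,-3n+2,\dots,3n\}$. Interpolation gives, for all complex $\zeta$,
$$G_n(\omega(\zeta)^\top x)=\sum_{k=0}^{3n}p_k(\zeta)\,G_n(\omega(\varphi_k)^\top x),\qquad p_k(\zeta)=\frac{\sin((3n+1)(\zeta-\varphi_k))}{(3n+1)\sin(\zeta-\varphi_k)}.\tag{C.1}$$
Let $\zeta$ range over the unit square $\mathcal Q=[0,1]+i[1,2]$. Denote by $N_\zeta$ the $L^2$ norm of the function (C.1), and by $f_\zeta$ this function divided by $N_\zeta$.

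Since $\omega(\zeta)^\top\omega(\zeta)=1$, we can write $\omega(\zeta)=\cosh\tau\,e_1+i\sinh\tau\,e_2$ with $(e_1,e_2)$ orthonormal. Here $2\cosh2\tau=\cosh(2\operatorname{Im}\zeta)+\cosh(6\operatorname{Im}\zeta)$, so $\tau\ge1$. Let $\rho_\zeta(x)$ be the distance from $x$ to the plane $\Pi_\zeta$ spanned by $e_1,e_2$. We claim that
$$|f_\zeta(x)|^2\le C\,n^\lambda\exp\big(-n\rho_\zeta(x)^2/3\big).\tag{C.2}$$

To prove this, use the expansion (Szegő, 1975, formula 4.9.19)
$$G_n(\cosh w)=\sum_{k=0}^n\alpha_k\alpha_{n-k}\,\mathrm e^{(n-2k)w},\qquad\alpha_k=\frac{(\lambda)_k}{k!}.$$
The sequence $\alpha_k\asymp(k+1)^{\lambda-1}$ is nondecreasing. By (2.1) and analytic continuation in $\zeta$,
$$N_\zeta^2=\frac\lambda{n+\lambda}\,G_n(\cosh2\tau)\ge\frac cn\,\alpha_n\mathrm e^{2n\tau}.$$
Write $\rho=\rho_\zeta(x)$ and $\tau'=\tau-\rho^2/6$. Since $\coth<3$ on $[1/2,\infty)$,
$$\sinh\tau'\ge\mathrm e^{-\rho^2/2}\sinh\tau\ge\sqrt{1-\rho^2}\,\sinh\tau.$$
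It follows that $\cosh\tau'\ge\sqrt{1-\rho^2}\cosh\tau$ as well. Thus $\omega(\zeta)^\top x$ lies in the filled ellipse with semi-axes $\cosh\tau'$ and $\sinh\tau'$. On this ellipse, the expansion and the maximum principle give
$$|G_n|\le\alpha_n\mathrm e^{n\tau'}(1-\mathrm e^{-2\tau'})^{-\lambda}.$$
Squaring and dividing by $N_\zeta^2$ proves (C.2).

**Separation of the planes.** Chords of a twisted cubic with distinct endpoints do not meet. We need the following quantitative version of this classical fact:
$$\rho_\zeta(x)+\rho_{\zeta'}(x)\ge c\,|\zeta-\zeta'|,\qquad x\in\mathbb S^d,\quad\zeta,\zeta'\in\mathcal Q.\tag{C.3}$$
Put $\delta=(\omega(\zeta')-\omega(\zeta))/(\zeta'-\zeta)$, with $\delta=\omega'(\zeta)$ if $\zeta'=\zeta$. A nonzero linear form on $\mathbb C^4$, evaluated at $\omega(z)$, is $\mathrm e^{-3iz}$ times a nonzero polynomial of degree at most $3$ in $\mathrm e^{2iz}$. It cannot vanish at all of $\zeta,\zeta',\bar\zeta,\bar\zeta'$, counted with multiplicity. Hence $\omega(\zeta)$, $\delta$ and their conjugates are linearly independent. By compactness, their smallest singular value is bounded below on $\mathcal Q^2$.

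Write the projections of $x$ onto $\Pi_\zeta$ and $\Pi_{\zeta'}$ as $y=\operatorname{Re}(a\,\omega(\zeta))$ and $y'=\operatorname{Re}(a'\omega(\zeta'))$. Then
$$y'-y=\operatorname{Re}\big\{(a'-a)\,\omega(\zeta)+a'(\zeta'-\zeta)\,\delta\big\},$$
so $\rho_\zeta(x)+\rho_{\zeta'}(x)\ge|y'-y|\ge c\,|y'|\,|\zeta'-\zeta|$. Either $|y'|\ge1/2$ or $\rho_{\zeta'}(x)\ge1/2$, and (C.3) follows in both cases.

**The bundle.** Define
$$\operatorname{cov}(\xi_k,\xi_l)=\operatorname{Re}\int_{\mathcal Q}p_k(\zeta)\,\overline{p_l(\zeta)}\,N_\zeta^{-2}\,d\zeta,\tag{C.4}$$
where $d\zeta$ is area measure. This matrix is positive semi-definite. By (C.1), $W(x)$ has variance $v(x)=\int_{\mathcal Q}|f_\zeta(x)|^2d\zeta$, and $\int v\,dU=1$.

Given $x$, let $\zeta'$ minimize $\rho_{\zeta'}(x)$. Then (C.3) gives $\rho_\zeta(x)\ge c|\zeta-\zeta'|$ for every $\zeta\in\mathcal Q$. Integrating (C.2), we find
$$v(x)\le\Lambda:=C\,n^{\lambda-1}.$$

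**Part (1).** The field (3.2) is rotation invariant, takes values in $\mathcal H_n$ and has unit variance. Its covariance is therefore $K_n$. Given the rotations, $Z(x)$ is centered Gaussian with variance $S=M^{-1}\sum_iv(R_ix)$. We have
$$\mathbb ES=1,\qquad\operatorname{var}S\le\Lambda/M\le Cn^\lambda/L,\qquad\mathbb EZ(x)^4-3=3\operatorname{var}S.$$

Let $\Phi_s$ be the distribution function of the centered normal law with variance $s$. Uniformly in $z\in\mathbb R$ and $s\ge0$,
$$\big|\Phi_s(z)-\Phi(z)+\tfrac12(s-1)\,z\,\Phi'(z)\big|\le C(s-1)^2.$$
This follows from Taylor's formula for $s\ge1/2$ and from boundedness for $s<1/2$. Taking $s=S$ and averaging gives $\Delta(Z)\le C\operatorname{var}S$.

For the maximum, expand $S^k$ and sum over one index at a time. A new index contributes a factor $1$ to the expectation, and a repeated index at most $\Lambda$. Hence $\mathbb ES^k\le(1+k\Lambda/M)^k$, and
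$$\mathbb EZ(x)^{2k}\le(2k)^k(1+k\Lambda/M)^k.$$
Now apply (2.3) with $p=2k$ and $k=\lceil\log n\rceil$, followed by Jensen's inequality.

**Part (2).** Let $a_n$ be proportional to $b_n(n+1)^{\lambda/2-1}$. Give each bundle in (3.2) an independent degree $\kappa$ with this law, and multiply it by $\sqrt{b_\kappa/a_\kappa}$. A bundle of degree $0$ is a standard Gaussian constant. The resulting field has covariance $K$, and its conditional variance $S$ has mean $1$. Moreover,
$$\operatorname{var}S\le\frac CM\sum_{n:\,b_n>0}\frac{b_n^2(n+1)^{\lambda-1}}{a_n},\qquad\bar L=M\sum_na_n(3n+1).$$
Multiplying gives $\bar L\operatorname{var}S\le CA^2$, and $\Delta(Z)\le C\operatorname{var}S$ as before. $\square$

### D Proof of Proposition 4

Since $\|F\|_\infty\ge\|F\|_4\ge\|F\|_2$, we may assume that $n$ is large. Normalize $\|F\|_2=1$.

**Proof of (3.3).** Put $N=d+1$ and extend $F$ to a homogeneous harmonic polynomial on $\mathbb R^N$. Let $\psi$ be the multiple of $F(x)\mathrm e^{-|x|^2/2}$ with unit norm in $L^2(\mathbb R^N)$. It is an eigenfunction of the oscillator $-\nabla^2+|x|^2$. We bound
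$$I=\iint\psi(x)^2\,\psi(y)^2\,|x-y|^{-d}\,dx\,dy$$
from below in terms of $L$, and from above in terms of $\|F\|_4$. Step 1 uses the standard swap formula for the purity of a bipartite state. Averaging over orthogonal maps acting on $\psi\otimes\psi$ is in the spirit of Hundertmark and Zharnitsky (2006).

*Step 1: low rank.* Split $x=(x',x'')$ along any two orthogonal subspaces, of dimensions $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. Each wave extends to a polynomial in $\omega_\ell^\top x$ and $|x|^2$. As a function of $x''$, it lies in the span of the functions $(\omega_\ell''^\top x'')^i|x''|^{2j}$ with $0\le i,j\le n$.

The kernel $\psi(x',x'')$ therefore has rank at most $L(n+1)^2$. Its singular values $s_i$ satisfy $\sum s_i^2=1$, so
$$\frac1{L(n+1)^2}\le\sum_is_i^4=\iint\psi(x',x'')\,\psi(y',y'')\,\psi(x',y'')\,\psi(y',x'')\,dx\,dy.$$
Put $u=(x-y)/\sqrt2$, $v=(x+y)/\sqrt2$ and $\Psi(u,v)=\psi(x)\psi(y)$. The last integral is $\langle\Psi,\mathcal R\Psi\rangle$, where $\mathcal R$ changes $u''$ into $-u''$.

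*Step 2: averaging over splittings.* For a uniformly random splitting, the mean of $\mathcal R$ commutes with rotations of $u$. It acts on $\mathcal H_m$, in the variable $u/|u|$, as the scalar $\tau_m=\operatorname{tr}(\mathcal R|_{\mathcal H_m})/\dim\mathcal H_m$. Counting monomials with their signs gives
$$\sum_m\operatorname{tr}(\mathcal R|_{\mathcal H_m})\,z^m=\frac{1-z^2}{(1-z)^{N_1}(1+z)^{N_2}}=\frac{(1+z)^{N_1-N_2}}{(1-z^2)^{N_1-1}}.$$
The coefficients are at most $C(m+1)^{N_1-2}$, whereas $\dim\mathcal H_m\ge c(m+1)^{N-2}$. Since $N_2\ge d/2$,
$$\tau_m\le C(m+\lambda)^{-d/2}.$$

*Step 3: lower bound for $I$.* Write $r=|u|$ and expand $\Psi$ in eigenfunctions of the oscillator in $u$:
$$\Psi=\sum_{k,m}\phi_{k,m}(r)\,\Psi_{k,m}(u/r,v),\qquad\phi_{k,m}(r)\propto r^m\mathcal L_k^{(m+\lambda)}(r^2)\,\mathrm e^{-r^2/2}.$$
The sum is finite, $\mathcal L_k^{(\alpha)}$ is a Laguerre polynomial, $\int\phi_{k,m}^2r^ddr=1$, and $\Psi_{k,m}(\cdot,v)\in\mathcal H_m$.

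The functions $\Psi_{k,m}$ are mutually orthogonal. This is clear for different $m$. For equal $m$ and different $k$, they are eigenfunctions of the oscillator in $v$ with different eigenvalues, because $\Psi$ is an eigenfunction of the oscillator in $(u,v)$. Let $\pi_{k,m}$ be the squared norm of the $(k,m)$ term. Orthogonality and Steps 1 and 2 give
$$I=2^{-d/2}\sum_{k,m}\pi_{k,m}\int_0^\infty r^{-d}\phi_{k,m}^2\,r^ddr,\qquad\frac1{L(n+1)^2}\le C\sum_{k,m}\pi_{k,m}(m+\lambda)^{-d/2}.$$

For $\alpha>0$, the identity $\mathcal L_k^{(\alpha)}=\sum_{j\le k}\mathcal L_j^{(\alpha-1)}$ and Laguerre orthogonality give
$$\int_0^\infty s^{\alpha-1}\mathcal L_k^{(\alpha)}(s)^2\mathrm e^{-s}ds=\sum_{j\le k}\frac{\Gamma(j+\alpha)}{j!}=\frac1\alpha\cdot\frac{\Gamma(k+\alpha+1)}{k!}.$$
Thus $r^{-2}$ has mean $1/(m+\lambda)$ under $\phi_{k,m}^2r^ddr$, for every $k$. By Jensen's inequality, $r^{-d}$ has mean at least $(m+\lambda)^{-d/2}$. Consequently,
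$$I\ge\frac c{Ln^2}.\tag{D.1}$$

*Step 4: upper bound for $I$.* Under the density $\psi^2$, the radius $R$ and the direction $\sigma$ are independent. The direction has density $F^2$ with respect to $U$, and $R^2$ is gamma distributed with shape $n+N/2$. For two independent points,
$$|x-y|^2=RR'\big(\epsilon^2+|\sigma-\sigma'|^2\big),\qquad\epsilon=\frac{|R-R'|}{\sqrt{RR'}}\ge|\log R-\log R'|.$$
Use $2F(\sigma)^2F(\sigma')^2\le F(\sigma)^4+F(\sigma')^4$ together with
$$\int(\epsilon^2+|\sigma-\sigma'|^2)^{-d/2}\,U(d\sigma')\le C\log(2+1/\epsilon).$$
The Cauchy–Schwarz inequality then gives
$$I\le C\|F\|_4^4\;\mathbb E\big\{(RR')^{-d/2}\log(2+1/\epsilon)\big\}\le C\|F\|_4^4\;\mathbb E\{R^{-d}\}\,\big(\mathbb E\log^2(2+1/\epsilon)\big)^{1/2}.$$
Here $\mathbb ER^{-d}=\Gamma(n+1/2)/\Gamma(n+N/2)\le Cn^{-d/2}$. By Stirling's formula, $\log R$ has density at most $C\sqrt n$, so $\mathbb P(\epsilon<s)\le C\sqrt n\,s$. The last factor is therefore at most $C\log n$, and
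$$I\le C\,n^{-d/2}\log n\,\|F\|_4^4.$$
Comparison with (D.1) proves (3.3).

**Proof of (3.4).** On the set of Lemma A.1, we have $\sum_\ell\min\{1,t_n^2/\rho_\gamma(\omega_\ell)^2\}\ge1$. Let $t$ range over the $O(\log n)$ numbers $2^kt_n\le2$, with $k\ge0$. For $0\le\rho\le1$,
$$\min\{1,t_n^2/\rho^2\}\le4\sum_t(t_n/t)^2\,\mathbf 1_{\{\rho\le t\}}.$$
Integrate with respect to $\mu$ and apply Lemma A.2. Since $d\ge3$ and $\|F\|_\infty\ge1$,
$$\frac12\le CL\sum_t\frac{t_n^2}{t^2}\big(t^{d-1}\|F\|_\infty^2+n^{-3}\big)\le CL\,t_n^2\log n\,\|F\|_\infty^2.$$
This is (3.4).

**Random fields.** An $L$-wave field with covariance $K_n$ lies in $\mathcal H_n$ almost surely, so it has the form (2.5). Moreover, $\mathbb E\|Z\|_2^2=1$, and hence $\mathbb E\|Z\|_2^4\ge1$. The two remaining claims follow by taking expectations in (3.3) and (3.4) and using $\|F\|_4^4\le\|F\|_\infty^2\|F\|_2^2$. $\square$
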